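\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,framed}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\hb}{\widehat b}
\renewcommand{\epsilon}{\varepsilon}

\title{The Control Share Needed for Always-On Experimentation\\ under Additive Drift}
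\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment that runs indefinitely must keep assigning units to a control, because its baseline drifts. We study how many such units are needed when the drift is arbitrary but additive, at most $K$ treatments are active at once, and each treatment receives at most $L$ units and is judged when it leaves. The answer depends on whether a treatment is committed to a run-in of $m$ units before it can be withdrawn by an unspecified data-dependent rule. With $c$ control units per treatment, the deciding quantity is $\cN=cK+mK/\log^2(e+m/c)$. Suppose that errors are Gaussian, effects are normally distributed at the scale of a standard error, and a vanishing fraction of treatments is withdrawn. If $\cN/L\to\infty$, a long experiment can attain the power of a test that knows the baseline. If $\cN/L\to0$, every design with valid per-treatment tests has worst-case power asymptotically no larger than its level. The critical ratio $c/L$ is therefore of order $1/K$ without a run-in, and $\exp(-\Theta(\sqrt K))$ when the run-in is any fixed fraction of $L$. The lower bound covers outcome-adaptive designs and rests on a withdrawal rule that hides slow drift exactly. The upper bound arranges run-ins along a binary tree. For sub-Gaussian errors, this schedule also supports continuous monitoring with control of the type-I error and the false discovery rate.
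\end{abstract}

\section{Introduction}

When treatments are cheap to generate, an experiment has no natural end: new arms arrive as old ones leave, and units become the scarce resource. Sandoval, Arbour, Feller and Jordan~\cite{source} formalized this setting as \emph{Always-On experimentation}. In their design a treatment may be removed by any rule based on past data. It is compared only with control units from the sub-experiments in which it was active, which guards against drift. They leave the choice of propensity scores and of the treatment schedule open.

This paper addresses the part of that design problem that concerns the control. Control units test no new idea, and in a clinical trial they are patients who receive none of the new therapies. If $K$ treatments share their concurrent controls, the control share can fall to about $1/K$ before power is lost. One may hope to go much lower. When drift moves all arms equally, a treatment observed in two sub-experiments measures the change in the baseline between them. Overlapping treatments can then carry an old measurement of the control forward in time. Whether to use such \emph{non-concurrent controls} is a long-running debate in platform trials.

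We show that their value depends on the freedom to remove treatments. Suppose that the first $m$ of a treatment's $L$ units form a \emph{run-in}, during which it cannot be withdrawn. With $c$ control units per treatment, we find the order of $c/L$ at which power collapses, for every $m$. Table~\ref{tab:main} gives the two main cases.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Commitment & Known-baseline power is attainable & No valid test has power\\
\midrule
None ($m=0$) & $c/L\gg 1/K$ & $c/L\ll 1/K$\\
$m/L$ bounded away from zero & $\log(L/c)\ll\sqrt K$ & $\log(L/c)\gg\sqrt K$\\
\bottomrule
\end{tabular}
\caption{Thresholds as $K\to\infty$ in a long experiment with additive drift, Gaussian errors, normally distributed effects of order $L^{-1/2}$, and verdicts issued when treatments leave. Power is the worst case over rules that withdraw a vanishing fraction of treatments.}
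\label{tab:main}
\end{table}

Without a run-in, no method of borrowing moves the threshold, even though the additive model is exactly correct. The reason is that a few well-chosen withdrawals make the surviving treatments look as if the baseline had not moved. With a run-in, the control share can be exponentially smaller. A schedule in which treatments wait for periods of all dyadic lengths achieves this, and no design improves the exponent by more than a constant factor.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:upper} constructs the schedule and its sequential tests, and Section~\ref{sec:lower} gives the lower bound. Proofs are in the appendices.

\section{Related Work}\label{sec:related}

\paragraph{Platform trials.}
The classical allocation for $K$ simultaneous arms is the square-root rule~\cite{dunnett}. Bofill Roig et al.~\cite{allocation} optimize the allocation for two staggered arms, with and without non-concurrent controls. Period-adjusted regression~\cite{leewason,bofill} and its network formulation~\cite{marschner} use overlapping arms under the additive model studied here. Our estimator is built from the same contrasts. Other methods smooth the drift or model the outcome~\cite{saville,qian,santa}. Krotka et al.~\cite{krotka} observed that an interim analysis of one arm biases the period-adjusted estimator for another. Our lower bound concerns all designs and analyses when the removal rule is unspecified. We know of no earlier threshold for the control share of a perpetual experiment.

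\paragraph{Borrowing and selection.}
Strict type-I error control typically rules out gains from external controls with unrestricted bias~\cite{kopp}. That argument does not apply here, because under a fixed schedule the overlapping arms identify the drift. Our construction is closer to results showing that informative dropout can imitate dropout at random~\cite{molenberghs}, and to lower bounds for Gaussian means with informative missingness~\cite{ma}. We need the imitation to be exact at every step of an adaptive experiment.

\paragraph{Multiscale schedules.}
Tracking a changing mean through overlapping samples goes back to rotation designs in surveys~\cite{patterson}. Our schedule uses the dyadic decomposition of the binary-tree counter from differential privacy~\cite{dwork,chan}. The logarithmic drift in our lower bound is a standard test function for bounding effective resistance~\cite{lyons}.

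\paragraph{Online multiple testing.}
Like~\cite{source}, we control the false discovery rate with the e-LOND levels of Xu and Ramdas~\cite{xu}, and we measure evidence by the expected logarithm of an $e$-value~\cite{ramdas}. The optimality result of~\cite{source} fixes the schedule and compares tests within one family. We optimize over schedules, allocations and tests.

\section{Always-On experimentation under drift}\label{sec:model}

Treatments are numbered $1,\dots,T$ in order of admission, and $0$ is the control. In each step of the experiment, the \emph{platform} does one of three things:
\begin{enumerate}[(a),nosep]
\item it opens a new sub-experiment and admits any number of new treatments;
\item it assigns a unit $i$ to an arm $A_i$, which is the control or an active treatment, and observes $Y_i$;
\item it closes an active treatment.
\end{enumerate}
Treatments can also be \emph{withdrawn} by their sponsors. A treatment \emph{leaves} when it is closed or withdrawn. It then receives no more units, and the platform must say at that time whether it is declared a discovery. The \emph{history} consists of the actions, outcomes and withdrawals so far, together with the platform's random seed. The platform's choices may depend on the history in any way. We write $s(i)$ for the sub-experiment of unit $i$, and $N_a$ for the number of units that treatment $a$ has received.

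\begin{assumption}[Additive drift]\label{ass:drift}
Outcomes satisfy $Y_i=b_{s(i)}+\psi_{A_i}+\epsilon_i$, with $\psi_0=0$. The baseline $b_s$ is fixed when sub-experiment $s$ opens, and the effect $\psi_a$ is fixed by the time $a$ is admitted. Both may depend on the past. Given the past and $A_i$, the error satisfies $\E e^{\lambda\epsilon_i}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{assumption}

\begin{assumption}[Withdrawal]\label{ass:withdraw}
There is an even integer $m\ge0$, the length of the \emph{run-in}. After any step, any active treatment with $N_a\ge m$ may be withdrawn. The decision may depend on the past in a way that the platform does not know.
\end{assumption}

\begin{assumption}[Budget]\label{ass:budget}
There are integers $K\ge1$ and $L\ge\max(m,1)$, and a real number $c>0$, such that the following holds on every path. At most $K$ treatments are active at once, each receives at most $L$ units, and the control receives at most $cT$ units in total. All $T$ treatments are admitted and leave within a bounded number of steps.
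\end{assumption}

These assumptions are in force throughout. The case $m=0$ corresponds to the unrestricted removal of~\cite{source}. If outcomes lie in $[0,1]$, units are i.i.d.\ within each sub-experiment, and average treatment effects are constant over time, then Assumption~\ref{ass:drift} holds after doubling the outcomes.

A \emph{scenario} specifies the baselines, effects, errors and withdrawal rules. It is \emph{Gaussian} if each error is standard normal given the past and the assignment. Its \emph{withdrawal rate} is the expected fraction of the $T$ treatments that are withdrawn.

We test $\psi_a\le0$; a nonzero threshold can be subtracted from the treated outcomes. A platform is \emph{valid} at level $\alpha\in(0,1)$ if, in every Gaussian scenario,
\[
\PP(\psi_a\le0\text{ and $a$ is declared})\le\alpha\qquad\text{for every }a .
\]
When the effects are drawn independently from a distribution $G$ before the experiment starts, we define
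\[
\Pow=\frac1T\sum_{a=1}^T\PP(a\text{ is declared}\mid\psi_a>0),\qquad
\Pow^\circ=\E_{\psi\sim G}\big[\Phi(\psi\sqrt L-z_\alpha)\mid\psi>0\big],
\]
where $z_\alpha=\Phi^{-1}(1-\alpha)$. Thus $\Pow^\circ$ is the power of a $z$-test that has $L$ units and knows every baseline.

\subsection{The effective control size}

Define
\begin{equation}\label{eq:N}
J=\log(e+m/c),\qquad \cN=cK+\frac{mK}{J^2}.
\end{equation}
The first term of $\cN$ counts concurrent controls. The second is the contribution of the run-ins.

\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1)$, $\mu_0\in\R$ and $\omega_0>0$. Consider a sequence of configurations $(K,L,m,c)$, with effects drawn independently from $G=N(\mu_0/\sqrt L,\ \omega_0^2/L)$.
\begin{enumerate}[(i)]
\item Suppose $\cN/L\to\infty$. There are integers $T_0=T_0(K,m,c)$ and, for $T$ any multiple of $T_0$, valid platforms with the following property. In all Gaussian scenarios whose withdrawal rate tends to zero, whatever the drift, $\Pow\ge\Pow^\circ-o(1)$.
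\item Suppose $\cN/L\to0$. For any horizons $T$ and any valid platforms, there are Gaussian scenarios with no drift and with withdrawal rate tending to zero in which $\Pow\le\alpha+o(1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:table}
Let $K\to\infty$ in Theorem~\ref{thm:main}. If $m=0$, conclusion (i) holds when $cK/L\to\infty$, and conclusion (ii) holds when $cK/L\to0$. If $m/L$ is bounded away from zero, (i) holds when $\log(L/c)=o(\sqrt K)$, and (ii) holds when $\log(L/c)/\sqrt K\to\infty$.
\end{corollary}

Very short run-ins already help. By~\eqref{eq:N}, if $m/L\gg(\log K)^2/K$, then $c/L=K^{-A}$ suffices in (i) for any fixed $A$. At the other extreme, (ii) applies when $m=L$, so the exponent $\sqrt K$ cannot be improved even if no treatment is ever withdrawn early.

\section{Constructing Powerful Tests with Few Controls}\label{sec:upper}

Passing the baseline from each sub-experiment to the next accumulates variance linearly in time. We instead connect every sub-experiment to a measurement of the control by a short chain. Let $m\ge2$, and fix positive integers $D$ (depth), $w$ (cohort size) and $n_0$ (control block). Number the sub-experiments from zero, and call $s$ a \emph{root} if $2^D$ divides $s$. For any other $s$, let $\pa(s)=s-2^k$, where $2^k$ is the largest power of two that divides $s$.

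\begin{framed}
\noindent\textbf{The tree schedule.}
\begin{enumerate}[nosep]
\item At each root $s$, assign $n_0$ units to the control. Let $\hb_s$ be their mean outcome.
\item For each non-root $t$, admit a cohort $C_t$ of $w$ treatments when sub-experiment $\pa(t)$ opens. Give each member $m/2$ units in $\pa(t)$ and its next $m/2$ units in $t$. Let $\bar Y_t'$ and $\bar Y_t''$ be the cohort's mean outcomes on these two visits, and set $\hb_t=\hb_{\pa(t)}+\bar Y_t''-\bar Y_t'$.
\item In each sub-experiment the units in 1 and 2, which we call \emph{scheduled}, come first. Further units may then go, in any adaptive manner, to treatments that have finished their run-in.
\end{enumerate}
\end{framed}

For $D=3$, the cohorts of the first cycle link the pairs $(0,1)$, $(0,2)$, $(2,3)$, $(0,4)$, $(4,5)$, $(4,6)$ and $(6,7)$. Scheduled units cannot be lost to withdrawal, so the errors of $\hb_s$ enter with weights that are fixed in advance.

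\begin{lemma}\label{lem:tree}
Each cycle of $2^D$ sub-experiments admits $w(2^D-1)$ treatments and uses $n_0$ control units. At most $wD$ treatments have a run-in under way in any sub-experiment. Moreover,
\[
\zeta_s:=\hb_s-b_s=\sum_i\kappa_{s,i}\epsilon_i,\qquad \sum_i\kappa_{s,i}^2\le v:=\frac1{n_0}+\frac{4D}{mw}.
\]
The weights depend only on the position of a unit in the schedule and vanish on unscheduled units. They sum to zero over the run-in of each treatment.
\end{lemma}

Since $w\approx K/D$, the variance $v$ is of order $D^2/(mK)$, while the control share falls like $2^{-D}$. This gives the second term of $\cN$. The first term comes from a design with concurrent controls only.

\begin{proposition}\label{prop:fixed}
Suppose $\cN\ge6L$. There is $T_0=T_0(K,m,c)$ such that, for every multiple $T$ of $T_0$, some valid platform has the following property. In every Gaussian scenario in which $\psi_a$ is a positive constant,
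\[
\PP(a\text{ is declared})\ \ge\ \Phi\Big(\frac{\psi_a}{\sqrt{1/L+180/\cN}}-z_\alpha\Big)-\PP(a\text{ is withdrawn}).
\]
\end{proposition}

For example, take $K=10^4$, $m=L$, $D=20$, $w=500$ and $n_0=mw$. Then $v=0.162/L$ and $c/L\approx10^{-6}$. Concurrent controls need $c/L=1/1620$ to reach the same variance.

\subsection{Continuous monitoring and multiple testing}

The test in Proposition~\ref{prop:fixed} is run once, after $L$ units. For continuous monitoring, the difficulty is that $\zeta_s$ is partly determined before sub-experiment $s$ begins. The corrected outcomes $Y_i-\hb_{s(i)}$ are therefore not conditionally centered, and the argument of~\cite{source} does not apply. We compensate with a penalty that is quadratic in the sample size.

Fix a treatment $a\in C_t$ and a bet $\lambda>0$. Put $s_1=\pa(t)$, and $s_j=t+j-2$ for $j\ge2$. For a unit $i$ assigned to $a$, define $j(i)$ by $s_{j(i)}=s(i)$. Let
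\[
r_j=\sqrt{2v\log(j(j+1))},\qquad \chi=Lv,\qquad \xi=1+\chi^{-1/2}.
\]
Set $W_a=0$ until the scheduled units of sub-experiment $t$ have been observed. From then on, set
\begin{equation}\label{eq:W}
W_a=\frac{\xi-1}{\xi}\exp\Big\{\lambda\sum_{i:A_i=a}\big(Y_i-\hb_{s(i)}-r_{j(i)}\big)-\frac{\lambda^2}2\big(N_a+\xi vN_a^2\big)\Big\},
\end{equation}
where the sum runs over the units observed so far. We compare $W_a$ with the process that knows the baselines, $W_a^\circ=\exp\{\lambda\sum_{i:A_i=a}(Y_i-b_{s(i)})-\lambda^2N_a/2\}$.

\begin{theorem}\label{thm:anytime}
Under the tree schedule, the following hold in every scenario, Gaussian or not.
\begin{enumerate}[(i)]
\item For every stopping time $\tau$, $\E[W_{a,\tau}\Ind{\psi_a\le0,\ \tau<\infty}]\le1$.
\item Fix $\gamma_a>0$ with $\sum_a\gamma_a\le1$. Let $\cD_a$ be the set of discoveries made before $a$ is admitted, and let $\alpha_a=\alpha\min\{1,\gamma_a(|\cD_a|+1)\}$. Declare an active treatment $a$ as soon as $W_a\ge1/\alpha_a$. Then each type-I error probability is at most $\alpha$, and the supremum over time of the false discovery proportion has expectation at most $\alpha$.
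\item Suppose $\chi\le1$, and fix an integer $H\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, at all times from the activation of $W_a$ to the end of sub-experiment $s_H$,
\[
\log W_a\ \ge\ \log W_a^\circ-\sqrt\chi\,\Big(1+\lambda^2L+4\lambda\sqrt{L\log(H(H+1)/\delta)}\Big).
\]
\end{enumerate}
\end{theorem}

For bets of order $L^{-1/2}$ and fixed $H$, the shortfall in (iii) vanishes as $Lv\to0$. It does not grow with the age of the experiment. Taking $w=\lfloor K/(2D)\rfloor$ leaves at least half of the slots for treatments that have finished their run-in, and those can be allocated, monitored and removed freely.

\section{Limits on Borrowing from Non-Concurrent Data}\label{sec:lower}

Call the number $x$ of treatments admitted so far the \emph{clock}, and let $x_i$ be its value when unit $i$ is assigned. Fix a treatment $a$. Let $\cI_0(a)$ be the set of control units assigned before $a$ leaves. For $j\ne a$, let $\cI_j(a)$ be the set of those among the first $m$ units of $j$ that are assigned before $a$ leaves.

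The next lemma says that, apart from $a$'s own units, only these units can reveal a slow drift.

\begin{lemma}[Hidden drift]\label{lem:hidden}
Fix a platform, a distribution $G=N(\mu,\omega^2)$ with $\omega>0$, and a slope $g>0$. There is a Gaussian scenario $\sQ$, with zero baselines and independent effects from $G$, such that:
\begin{enumerate}[(i)]
\item The withdrawal rate of $\sQ$ is at most $6gK\sqrt{L+\omega^{-2}}$.
\item Fix $a$ and $\theta\in\R$, and let $\sQ^\theta_a$ denote $\sQ$ conditioned on $\psi_a=\theta$. Let $f$ be nondecreasing on $\{0,\dots,T\}$, with increments at most $g$, and constant on $\{a,\dots,T\}$. There is a Gaussian scenario $\sP$ with $\psi_a=0$ such that the laws of the history at the time $a$ leaves satisfy
\[
\KL(\sQ^\theta_a\,\|\,\sP)\le\frac12\,\E_{\sQ^\theta_a}\Big[N_a(\theta-f(a))^2+\sum_{i\in\cI_0(a)}f(x_i)^2+\sum_{j\ne a}\sum_{i\in\cI_j(a)}\big(f(x_i)-f(j)\big)^2\Big].
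\]
\end{enumerate}
\end{lemma}

In $\sP$ the baseline is $f(x)$. Each time it rises, the sponsors thin the treatments so that the current mean of every survivor has the same posterior as under $\sQ$. In both scenarios the chance of a withdrawal, given the history, depends only on sample sizes and timing. The withdrawals thus look uninformative to the platform.

One scenario $\sQ$ serves for all $a$, $\theta$ and $f$. This lets us average over treatments even when the platform is adaptive. To state the result, call a nonnegative function of the history at the time $a$ leaves an \emph{$e$-value for $a$} if its expectation is at most one in every Gaussian scenario with $\psi_a\le0$.

\begin{theorem}\label{thm:lower}
Fix a platform, $G=N(\mu,\omega^2)$ with $\omega>0$, and numbers $B,\ell>0$. Put $p=G((0,B])$ and
\[
n=\frac1p\Big\{(1+6\ell)\,\cN+\Big(4+\frac1\ell\Big)\frac{mK}{J^2}\Big\},\qquad
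\rho=\frac{6B\sqrt{L+\omega^{-2}}}{\ell J}.
\]
Let $\langle\cdot\rangle$ denote the average over $a$ uniform on $\{1,\dots,T\}$ and $\theta$ drawn from $G$ conditioned on $(0,B]$. In each part below, $\sQ$ is a Gaussian scenario with zero baselines and independent effects from $G$.
\begin{enumerate}[(i)]
\item If the platform is valid at level $\alpha$, there is such a $\sQ$, with withdrawal rate at most $\rho$, for which
\[
\big\langle\sQ_a^\theta(a\text{ is declared})\big\rangle\le\alpha+B\sqrt n/2 .
\]
\item There is such a $\sQ$, with withdrawal rate at most $\rho L/(L+n)$, for which every measurable family of $e$-values $W_a^\theta$ for $a$ satisfies
\begin{equation}\label{eq:epower}
\Big\langle\frac2{\theta^2}\,\E_{\sQ_a^\theta}\log W_a^\theta\Big\rangle\le\frac{\bar N n}{\bar N+n},\qquad\text{where }\bar N=\big\langle\E_{\sQ_a^\theta}N_a\big\rangle .
\end{equation}
\end{enumerate}
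\end{theorem}

The proof applies Lemma~\ref{lem:hidden} to a drift that rises logarithmically as the clock approaches $a$. Such a drift puts a small, equal share of its rise on each of about $J$ time scales, and the $K$ slots must be divided among these scales.

The right side of~\eqref{eq:epower} is the value attained by the best Gaussian two-sample $e$-value with $\bar N$ treated units and $n$ controls. When there is no run-in, $n$ can be taken asymptotically equal to the number of concurrent controls.

\begin{corollary}\label{cor:concurrent}
Let $m=0$ and $cK/L\to\infty$, and fix $\mu_0>0$. There are normal distributions $G$ under which $\psi\sqrt L\to\mu_0$ in probability, and cutoffs $B$ with $p\to1$, such that the following holds. For every platform, \eqref{eq:epower} holds with $n=(1+o(1))cK$ in a scenario whose withdrawal rate tends to zero.
\end{corollary}

In this regime, non-concurrent data cannot enlarge the effective control group by even a constant factor. This supports the restriction to concurrent controls in~\cite{source}, given the freedom of removal assumed there.

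\section{Conclusion}

Under additive drift, the control share that an Always-On experiment needs is governed by what its treatments commit to. With unrestricted withdrawal the threshold is of order $1/K$. With a run-in of any fixed relative length, it is $\exp(-\Theta(\sqrt K))$.

The results have several limits. We do not determine the constant in the exponent, and our constants make the tree schedule attractive only for large $K$. The lower bounds use Gaussian errors, per-treatment validity, and verdicts issued when treatments leave. The tree schedule makes a few treatments wait for up to $2^{D-1}$ sub-experiments, and it needs their effects to stay constant over that time. On average, however, a treatment stays for at most $K$ admissions (Lemma~\ref{lem:span}). It would be useful to know how the thresholds change when effects drift slowly, or when the platform knows the withdrawal rules.

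\begin{thebibliography}{99}
\small
\bibitem{allocation} M.~Bofill Roig, E.~Glimm, T.~Mielke, and M.~Posch. Optimal allocation strategies in platform trials. arXiv:2304.03035, 2023.
\bibitem{bofill} M.~Bofill Roig, P.~Krotka, C.-F.~Burman, et al. On model-based time trend adjustments in platform trials with non-concurrent controls. arXiv:2112.06574, 2021.
\bibitem{chan} T.-H.~H.~Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 14, 2011.
\bibitem{dunnett} C.~W.~Dunnett. A multiple comparison procedure for comparing several treatments with a control. \emph{Journal of the American Statistical Association}, 50, 1955.
\bibitem{dwork} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N.~Rothblum. Differential privacy under continual observation. In \emph{STOC}, 2010.
\bibitem{kopp} A.~Kopp-Schneider, S.~Calderazzo, and M.~Wiesenfarth. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. \emph{Biometrical Journal}, 62, 2020.
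\bibitem{krotka} P.~Krotka, M.~Posch, and M.~Bofill Roig. On the inclusion of non-concurrent controls in platform trials with an interim analysis. Preprint, 2025.
\bibitem{leewason} K.~M.~Lee and J.~Wason. Including non-concurrent control patients in the analysis of platform trials: is it worth it? \emph{BMC Medical Research Methodology}, 20, 2020.
\bibitem{lyons} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{ma} T.~Ma, K.~A.~Verchand, T.~B.~Berrett, T.~Wang, and R.~J.~Samworth. Estimation beyond missing (completely) at random. Preprint, 2024.
\bibitem{marschner} I.~C.~Marschner and I.~M.~Schou. Analysis of adaptive platform trials using a network approach. \emph{Clinical Trials}, 19, 2022.
\bibitem{molenberghs} G.~Molenberghs, C.~Beunckens, C.~Sotto, and M.~G.~Kenward. Every missingness not at random model has a missingness at random counterpart with equal fit. \emph{Journal of the Royal Statistical Society B}, 70, 2008.
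\bibitem{patterson} H.~D.~Patterson. Sampling on successive occasions with partial replacement of units. \emph{Journal of the Royal Statistical Society B}, 12, 1950.
\bibitem{qian} Y.~Qian, Y.~Du, J.~Zhang, Y.~Yi, P.~J.~Heagerty, and T.~Ye. Robust and data-adaptive integration of nonconcurrent data in platform trials via Gaussian processes. arXiv:2605.14222, 2026.
\bibitem{ramdas} A.~Ramdas and R.~Wang. Hypothesis testing with e-values. \emph{Foundations and Trends in Statistics}, 2025.
\bibitem{source} R.~J.~Sandoval, D.~Arbour, A.~Feller, and M.~I.~Jordan. Always-On experimentation. arXiv:2609.38695, 2026.
\bibitem{santa} M.~Santacatterina et al. Identification and estimation of causal effects using non-concurrent controls in platform trials. arXiv:2404.19118, 2024.
\bibitem{saville} B.~R.~Saville, D.~A.~Berry, N.~S.~Berry, K.~Viele, and S.~M.~Berry. The Bayesian time machine: accounting for temporal drift in multi-arm platform trials. \emph{Clinical Trials}, 19, 2022.
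\bibitem{xu} Z.~Xu and A.~Ramdas. Online multiple testing with e-values. In \emph{AISTATS}, 2024.
\end{thebibliography}

\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Lemma~\ref{lem:tree}}

A cycle has one root and $2^D-1$ cohorts, which gives the first claim.

Next we count the cohorts $C_t$ with $\pa(t)\le s\le t$. For each $k<D$, there is at most one odd multiple $t$ of $2^k$ with $t-2^k\le s<t$. It exists exactly when the binary digit of $s$ in position $k$ is zero. If $s$ is a root, this gives $D$ cohorts. Otherwise it gives at most $D-1$, to which we add $C_s$.

Every member of $C_t$ contributes equally to $\bar Y_t'$ and $\bar Y_t''$, so the effects cancel in the difference. Hence $\bar Y_t''-\bar Y_t'$ equals $b_t-b_{\pa(t)}$ plus a combination of $mw$ errors with weights $\pm2/(mw)$. These weights sum to zero over each member, and their squares sum to $4/(mw)$. The map $\pa$ deletes the lowest nonzero binary digit, so it takes any $s$ to a root in at most $D$ steps. The cohorts along this path are distinct. Adding their contributions to the $1/n_0$ from the root proves the lemma.\qed

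\subsection{Proof of Proposition~\ref{prop:fixed}}

We first choose a design whose baseline estimates have $v\le180/\cN$.

Suppose $cK\ge\cN/2$, so that $cK\ge3$. In each sub-experiment, admit $K$ treatments, assign $\lfloor cK\rfloor$ control units, give each treatment $L$ units unless it is withdrawn, and close it. Let $\hb_s$ be the control mean. Then $v=1/\lfloor cK\rfloor\le4/\cN$ and $T_0=K$.

Otherwise $mK/J^2>\cN/2\ge3L\ge3m$, so $m\ge2$ and $K>3J^2$. Use the tree schedule with
\[
D=\lceil\log_2(1+m/c)\rceil,\qquad w=\lfloor K/D\rfloor,\qquad n_0=mw,\qquad T_0=w(2^D-1).
\]
Give each member of $C_t$ its remaining $L-m$ units in sub-experiment $t$, unless it is withdrawn, and close it. We have $D\le1+J/\log2\le3J<K$, so $w\ge K/(2D)$. By Lemma~\ref{lem:tree}, at most $K$ treatments are active, and the control receives $m/(2^D-1)\le c$ units per treatment. Also
\[
v=\frac{4D+1}{mw}\le\frac{10D^2}{mK}\le\frac{90J^2}{mK}\le\frac{180}{\cN}.
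\]

In either design, let $\widehat\psi_a=L^{-1}\sum_{i:A_i=a}(Y_i-\hb_{s(i)})$ if $a$ receives all $L$ units. Then
\[
\widehat\psi_a-\psi_a=Z_a:=\sum_i\big(\Ind{A_i=a}/L-\bar\kappa_i\big)\epsilon_i ,
\]
where $\bar\kappa$ is a fixed convex combination of the weight vectors of the baseline estimates used. The weights $\bar\kappa_i$ sum to zero over the units of $a$. So the squared coefficients sum to the constant $V_a=1/L+\sum_i\bar\kappa_i^2\le1/L+v$.

If $a$ is withdrawn early, define $Z_a$ by appending independent standard normal errors for its missing units. In a Gaussian scenario, $Z_a=\sum_ih_i\epsilon_i$ with predictable $h_i$ and $\sum_ih_i^2=V_a$. For real $y$, the process $\exp(\mathrm{i}y\sum h_i\epsilon_i+y^2\sum h_i^2/2)$ is a bounded martingale. Thus $Z_a\sim N(0,V_a)$.

Declare $a$ if it receives $L$ units and $\widehat\psi_a>z_\alpha\sqrt{V_a}$. A false declaration requires $Z_a>z_\alpha\sqrt{V_a}$, so the platform is valid. If $\psi_a>0$ is constant, the event $\psi_a+Z_a>z_\alpha\sqrt{V_a}$ has probability $\Phi(\psi_a/\sqrt{V_a}-z_\alpha)$. On this event $a$ is declared unless it is withdrawn.\qed

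\subsection{Proof of Theorem~\ref{thm:anytime}}

\emph{Part (i).} Evaluate all processes at $\tau$, and let $\mathcal G=\{\tau<\infty,\ W_{a,\tau}>0\}$. Let
\[
M=\exp\Big(\lambda\sum_{i:A_i=a}\epsilon_i-\frac{\lambda^2N_a}2\Big),\qquad X=\max_{j\in\mathcal J}\,(-\zeta_{s_j}-r_j)^+,
\]
where $\mathcal J$ is the set of $j$ for which the scheduled units of $s_j$ have been observed. On $\mathcal G\cap\{\psi_a\le0\}$, the sum in~\eqref{eq:W} is at most $\sum_{i:A_i=a}\epsilon_i+N_aX$. Since $\lambda N_aX-\xi v\lambda^2N_a^2/2\le X^2/(2\xi v)$, on this event
\begin{equation}\label{eq:dom}
W_a\le\frac{\xi-1}{\xi}\,M\,e^{X^2/(2\xi v)}.
\end{equation}

Fix $j\ge1$ and $y\ge0$, and put $\nu=(r_j+y)/v$. The coefficients $h_i=\lambda\Ind{A_i=a}-\nu\kappa_{s_j,i}$ are known before $\epsilon_i$ is drawn. So $Z=\exp(\sum h_i\epsilon_i-\sum h_i^2/2)$ is a nonnegative supermartingale with initial value one. On $\mathcal G\cap\{j\in\mathcal J\}$, the run-in of $a$ is complete and all units with $\kappa_{s_j,i}\neq0$ have been observed. By Lemma~\ref{lem:tree}, the cross term in $\sum h_i^2$ then vanishes, and
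\[
Z\ge M\exp(-\nu\zeta_{s_j}-\nu^2v/2).
\]
Optional stopping gives
\[
\E\big[M\,\Ind{\mathcal G,\ j\in\mathcal J,\ -\zeta_{s_j}>r_j+y}\big]\le e^{-(r_j+y)^2/(2v)}\le\frac{e^{-y^2/(2v)}}{j(j+1)}.
\]
Summing over $j$ yields $\E[M\Ind{\mathcal G,\ X>y}]\le e^{-y^2/(2v)}$. Also $\E[M\Ind{\mathcal G}]\le1$. Therefore
\[
\E\big[Me^{X^2/(2\xi v)}\Ind{\mathcal G}\big]\le1+\int_1^\infty z^{-\xi}\,dz=\frac{\xi}{\xi-1},
\]
and (i) follows from~\eqref{eq:dom}.

\emph{Part (ii).} This is the e-LOND argument of~\cite{xu}. Let $\tau_a$ be the time at which $a$ is declared. Since $\alpha_a\le\alpha$, part (i) and Markov's inequality bound the type-I error. From $\tau_a$ onward there are at least $|\cD_a|+1$ discoveries. So at all times the false discovery proportion is at most
\[
\sum_a\frac{\Ind{\psi_a\le0,\ \tau_a<\infty}}{|\cD_a|+1}\le\alpha\sum_a\gamma_aW_{a,\tau_a}\Ind{\psi_a\le0,\ \tau_a<\infty}.
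\]
By (i), the right side has expectation at most $\alpha$.

\emph{Part (iii).} Once $W_a$ is active,
\[
\log W_a^\circ-\log W_a=\lambda\sum_{i:A_i=a}\big(\zeta_{s(i)}+r_{j(i)}\big)+\frac{\lambda^2\xi vN_a^2}2+\log(1+\sqrt\chi).
\]
The last two terms sum to at most $\lambda^2L(\chi+\sqrt\chi)/2+\sqrt\chi\le\sqrt\chi\,(1+\lambda^2L)$. Each $\zeta_s$ is sub-Gaussian with variance proxy $v$. A union bound shows that, with probability at least $1-\delta$, we have $\zeta_{s_j}\le r_j+\sqrt{2v\log(1/\delta)}$ for all $j$. On that event the first term is at most
\[
\lambda L\sqrt{2v}\,\Big(2\sqrt{\log(H(H+1))}+\sqrt{\log(1/\delta)}\Big)\le\sqrt{10}\,\lambda\sqrt{L\chi\log(H(H+1)/\delta)},
\]
by the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Lemma~\ref{lem:hidden}}

\emph{Step 1: the review rule.} Attach to each active treatment $j$ a state $(u_j,\Lambda_j,y_j)$, which is a function of the history. At admission the state is $(\mu,\omega^{-2},j)$. When $j$ yields an outcome $Y$, update
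\[
u_j\leftarrow\frac{\Lambda_ju_j+Y}{\Lambda_j+1},\qquad\Lambda_j\leftarrow\Lambda_j+1 .
\]
After every step, each active $j$ with $N_j\ge m$ and $y_j<x$ is \emph{reviewed}, in order of index. At a review put $\eta=g(x-y_j)\sqrt{\Lambda_j}$, and define
\[
q_j(z;d)=(1-2\eta)^+\,\frac{\varphi(z;u_j,(1+\eta)\Lambda_j)}{\varphi(z;u_j+d,\Lambda_j)},
\]
where $\varphi(\cdot\,;u,\Lambda)$ is the normal density with mean $u$ and precision $\Lambda$. By Lemma~\ref{lem:thin}, $q_j(z;d)\in[0,1]$ whenever $|d|\le g(x-y_j)$. If $j$ survives the review, update $\Lambda_j\leftarrow(1+\eta)\Lambda_j$ and $y_j\leftarrow x$.

\emph{Step 2: the scenario $\sQ$.} Baselines are zero and effects are i.i.d.\ from $G$. At a review, $j$ is kept with probability $q_j(\psi_j;0)$, using a fresh coin. There are no other withdrawals.

Given the history, the effects of the active treatments are independent, with $\psi_j\sim N(u_j,1/\Lambda_j)$. This follows by induction over steps. The platform's actions depend only on the history, and each outcome or review involves a single effect. An outcome produces the usual conjugate update. A review produces the update in Lemma~\ref{lem:thin}, and results in withdrawal with conditional probability $\min(1,2\eta)$. The same statements hold under $\sQ_a^\theta$ for all $j\ne a$.

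\emph{Step 3: the withdrawal rate.} Let $\Lambda_*=L+\omega^{-2}$, and let $S_j$ be the value of $x-j$ when $j$ leaves. Call a review of $j$ \emph{early} if $2g\sqrt{\Lambda_*}\,(x-j)\le1$.

We claim that $\Lambda_j\le4\Lambda_*$ at the start of every early review. Suppose this held at the previous reviews of $j$, all of which were early. Each of them then had $\eta\le2g\sqrt{\Lambda_*}\,(x-y_j)$. The differences $x-y_j$ telescope, so these values of $\eta$ sum to at most one. Hence $\Lambda_j\le\Lambda_*\prod(1+\eta)\le e\Lambda_*$, which proves the claim.

It follows that the sum of $2\eta$ over the early reviews of $j$ is at most $4g\sqrt{\Lambda_*}\,S_j$. So $j$ is withdrawn at an early review with probability at most $4g\sqrt{\Lambda_*}\,\E S_j$. By Markov's inequality, $j$ has a review that is not early with probability at most $2g\sqrt{\Lambda_*}\,\E S_j$. Summing over $j$ and using Lemma~\ref{lem:span} proves (i).

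\emph{Step 4: the scenario $\sP$.} The baseline of each sub-experiment is $f(x)$. Set $\psi_a=0$, and draw $\psi_j\sim N(\mu-f(j),\omega^2)$ independently for $j\ne a$. For each active $j\ne a$, maintain an offset $d_j$ as follows.
\begin{itemize}[nosep]
\item At admission, $d_j=f(x)-f(j)$.
\item When the clock moves from $x$ to $x'$, add $f(x')-f(x)$ to $d_j$.
\item When $j$ yields an outcome, multiply $d_j$ by $\Lambda_j/(\Lambda_j+1)$, using $\Lambda_j$ before its update.
\item When $j$ survives a review, set $d_j=0$.
\end{itemize}
The offset is a function of the history, and it always satisfies
\begin{equation}\label{eq:offset}
0\le d_j\le f(x)-f(y_j)\le g(x-y_j).
\end{equation}
At a review, keep $j\ne a$ with probability $q_j(\psi_j+f(x);d_j)$. Keep $a$ with probability $q_a(\theta;0)$, exactly as under $\sQ_a^\theta$. This defines a Gaussian scenario. Conditionally on the effects and the coins, it has constant effects and withdrawal rules that are deterministic functions of the history.

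Under $\sP$, given the history, the \emph{current means} $\psi_j+f(x)$ of the active treatments $j\ne a$ are independent, with
\[
\psi_j+f(x)\sim N(u_j+d_j,\,1/\Lambda_j).
\]
This holds at admission and is preserved when the clock moves. After an outcome $Y$, the posterior mean is $(\Lambda_j(u_j+d_j)+Y)/(\Lambda_j+1)$, which is the updated value of $u_j+d_j$. At a review, Lemma~\ref{lem:thin} applies by~\eqref{eq:offset}. It shows that $j$ is withdrawn with conditional probability $\min(1,2\eta)$, and that a survivor has the stated law with $d_j=0$.

\emph{Step 5: the divergence.} Apply the chain rule for relative entropy to the history, stopped when $a$ leaves. The platform's actions and the results of reviews have the same conditional laws under $\sQ_a^\theta$ and $\sP$. Only outcomes contribute.
\begin{itemize}[nosep]
\item A control unit has law $N(0,1)$ or $N(f(x_i),1)$, and contributes $f(x_i)^2/2$.
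\item A unit of $a$ has $x_i\ge a$, so its law is $N(\theta,1)$ or $N(f(a),1)$. It contributes $(\theta-f(a))^2/2$.
\item A unit of $j\ne a$ has conditional law $N(u_j,1+1/\Lambda_j)$ or $N(u_j+d_j,1+1/\Lambda_j)$. It contributes at most $d_j^2/2$.
\end{itemize}
For the first $m$ units of $j$ we have $y_j=j$, so $d_j\le f(x_i)-f(j)$ by~\eqref{eq:offset}. Before any later unit, the review rule ensures $y_j=x$, so $d_j=0$. Adding the contributions proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $R=\ell K$, and define
\[
F(z)=\Big(1-\frac1J\log\Big(1+\frac{z^+}{R}\Big)\Big)^+ .
\]
This function is nonincreasing, equals one for $z\le0$, and is $1/(RJ)$-Lipschitz. For each $a$, define the following function of the history:
\begin{equation}\label{eq:energy}
\cE_a=\sum_{i\in\cI_0(a)}F(a-x_i)^2+\sum_{j\ne a}\sum_{i\in\cI_j(a)}\big(F(a-x_i)-F(a-j)\big)^2 .
\end{equation}
Fix $\beta_0\in(0,1]$, and let $\sQ$ be the scenario of Lemma~\ref{lem:hidden} with $g=\beta_0B/(RJ)$. Its withdrawal rate is at most $\beta_0\rho$. By Lemma~\ref{lem:energy}, $T^{-1}\sum_a\cE_a\le pn$ on every path. Since $\cE_a\ge0$ and $\sQ(0<\psi_a\le B)=p$,
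\begin{equation}\label{eq:avg}
\big\langle\E_{\sQ_a^\theta}\cE_a\big\rangle\le n .
\end{equation}
For $\theta\in(0,B]$ and $\beta\in[0,\beta_0]$, apply Lemma~\ref{lem:hidden}(ii) with $f(x)=\beta\theta F(a-x)$. It gives a Gaussian scenario $\sP$ with $\psi_a=0$ and
\begin{equation}\label{eq:kl}
\KL(\sQ_a^\theta\,\|\,\sP)\le\frac{\theta^2}2\,\E_{\sQ_a^\theta}\big[(1-\beta)^2N_a+\beta^2\cE_a\big].
\end{equation}

For (i), take $\beta=\beta_0=1$. Validity under $\sP$ and Pinsker's inequality give
\[
\sQ_a^\theta(a\text{ is declared})\le\alpha+\frac B2\big(\E_{\sQ_a^\theta}\cE_a\big)^{1/2}.
\]
Average this, and use Jensen's inequality and~\eqref{eq:avg}.

For (ii), take $\beta_0=L/(L+n)$ and $\beta=\bar N/(\bar N+n)$, which is at most $\beta_0$ because $\bar N\le L$. Since $\E_\sP W_a^\theta\le1$, Jensen's inequality gives $\E_{\sQ_a^\theta}\log W_a^\theta\le\KL(\sQ_a^\theta\,\|\,\sP)$. By~\eqref{eq:avg} and~\eqref{eq:kl}, the left side of~\eqref{eq:epower} is at most
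\[
(1-\beta)^2\bar N+\beta^2n=\frac{\bar Nn}{\bar N+n}.
\]
This completes the proof.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The probability $p_+=G((0,\infty))$ is a positive constant.

For (i), apply Proposition~\ref{prop:fixed} conditionally on $\psi_a$ and average over $a$. Withdrawals cost at most the withdrawal rate divided by $p_+$. The remaining term tends to $\Pow^\circ$ by dominated convergence, because $1/L+180/\cN=(1+o(1))/L$.

For (ii), put $r=L/\cN\to\infty$. Apply Theorem~\ref{thm:lower}(i) with $\ell=r^{1/2}$ and $B=r^{1/8}/\sqrt L$. Then $p\to p_+$, and $n\le12\ell\cN/p$ once $\ell\ge1$. So $B\sqrt n=O(r^{-1/8})$ and $\rho=O(r^{-3/8})$. Finally,
\[
\Pow\le\alpha+\frac{B\sqrt n}2+\frac{p_+-p}{p_+}=\alpha+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
If $m=0$, then $\cN=cK$. Suppose instead that $m/L$ is bounded away from zero. Then $J=\max\{0,\log(L/c)\}+O(1)$. If $\log(L/c)=o(\sqrt K)$, it follows that $mK/(LJ^2)\to\infty$. If $\log(L/c)/\sqrt K\to\infty$, both $mK/(LJ^2)$ and $cK/L$ tend to zero.
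\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:concurrent}]
Put $r=cK/L$. Apply Theorem~\ref{thm:lower}(ii) with $\mu=\mu_0/\sqrt L$, $\omega=\mu r^{-1/4}$, $B=2\mu$ and $\ell=r^{-1/4}$. Then $J=1$, $p\to1$, and $n=(1+6\ell)cK/p=(1+o(1))cK$. We have $\rho=O(r^{1/2})$, so the withdrawal rate is at most $\rho/r=O(r^{-1/2})$.
\end{proof}

\section{Auxiliary Results}

\begin{lemma}\label{lem:thin}
Let $\Lambda,\eta>0$, $u\in\R$ and $|d|\le\eta/\sqrt\Lambda$. Then
\[
q(z)=(1-2\eta)^+\,\frac{\varphi(z;u,(1+\eta)\Lambda)}{\varphi(z;u+d,\Lambda)}\le1\qquad\text{for all }z\in\R .
\]
If $Z$ has density $\varphi(\cdot\,;u+d,\Lambda)$ and is kept with probability $q(Z)$, then it is kept with overall probability $(1-2\eta)^+$. When this probability is positive, a kept $Z$ has density $\varphi(\cdot\,;u,(1+\eta)\Lambda)$.
\end{lemma}

\begin{proof}
We may assume $\eta<1/2$. With $y=z-u$, the ratio of densities equals
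\[
\sqrt{1+\eta}\,\exp\Big\{\frac\Lambda2\big(d^2-2yd-\eta y^2\big)\Big\}.
\]
The exponent is largest at $y=-d/\eta$, where it equals $\Lambda d^2(1+1/\eta)/2\le(\eta^2+\eta)/2$. The ratio is therefore at most $e^{\eta+\eta^2/2}\le e^{2\eta}$, and $(1-2\eta)e^{2\eta}\le1$. The other claims follow on multiplying $q$ by the density of $Z$.
\end{proof}

\begin{lemma}\label{lem:span}
Let $S_j$ be the value of $x-j$ when treatment $j$ leaves. On every path, $\sum_jS_j\le KT$.
\end{lemma}

\begin{proof}
The sum counts the pairs $(j,k)$ with $j<k\le j+S_j$. For each such pair, $j$ is active immediately after the step that admits $k$. So each $k$ occurs in at most $K$ pairs.
\end{proof}

\begin{lemma}\label{lem:energy}
On every path, the quantities in~\eqref{eq:energy} satisfy
\[
\frac1T\sum_{a=1}^T\cE_a\le(1+6\ell)\,\cN+\Big(4+\frac1\ell\Big)\frac{mK}{J^2}.
\]
\end{lemma}

\begin{proof}
We bound the total contribution of each unit to $\sum_a\cE_a$.

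Consider a control unit at clock $x$. A treatment $a\le x$ counts this unit only if $a$ is still active, so such treatments contribute at most $K$ in total. The treatments $a>x$ contribute at most
\[
\int_0^\infty F(z)^2\,dz=\frac R{J^2}\int_0^J(J-y)^2e^y\,dy\le\frac{2Re^J}{J^2}.
\]
There are at most $cT$ control units, and $ce^J=ec+m$. Their total contribution is therefore at most
\[
T\Big(cK+\frac{2\ell K(ec+m)}{J^2}\Big)\le T(1+6\ell)\,\cN .
\]

Now consider one of the first $m$ units of treatment $j$, assigned at clock $j+h$, where $0\le h\le S_j$. There are three ranges of $a$.
\begin{itemize}
\item For $a\le j$, both values of $F$ equal one, and the contribution is zero.
\item For $j<a\le j+h$, the unit counts only if $a$ is active, which leaves at most $K$ values of $a$. Each contributes at most $J^{-2}\log^2(1+h/R)$. Since $\log^2(1+z)\le z$ for $z\ge0$, their sum is at most $h/(\ell J^2)$.
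\item For $a=j+h+z$ with $z\ge1$, we have $0\le F(z)-F(z+h)\le J^{-1}\log(1+h/z)$. These values of $a$ contribute at most
\[
\frac1{J^2}\int_0^\infty\log^2\Big(1+\frac hz\Big)\,dz=\frac{2h}{J^2}\int_0^\infty\frac{y}{e^y-1}\,dy=\frac{\pi^2h}{3J^2}.
\]
\end{itemize}
The unit thus contributes at most $(4+1/\ell)S_j/J^2$. Summing over the at most $m$ such units of each treatment, and applying Lemma~\ref{lem:span}, completes the proof.
\end{proof}

\end{document}
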